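\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\E[\mathrm{Regret}(T)]}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}

\title{A Short and Corrected Analysis of\\ Thompson Sampling for Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Thompson Sampling for logistic bandits with slope $\beta$ in the $d$-dimensional unit ball. The main theorem of \citet{GROS} bounds its Bayesian regret by $O(d\alpha^{-1}\sqrt{T\log(\beta T/d)})$, where $\alpha\le1$ measures how well actions align with parameters. That theorem cannot be proved as stated: we show that it is false for every fixed $\alpha\in(0,1)$. In the remaining case $\alpha=1$, we prove it with a slightly better constant. The proof bounds the information ratio by $4d$ in under a page, using the symmetry between the true and sampled parameters and two moments of their inner product. A second short argument repairs the general statement. For all $\alpha\ge0$, the information ratio is at most $64(d+\eta+1)$, where $\eta$ is the fragility dimension. This bound contains neither $\alpha$ nor $\beta$, and its dependence on $\eta$ is necessary up to a logarithmic factor.
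\end{abstract}

\section{Introduction}

In a logistic bandit, an agent repeatedly chooses an action $a\in\cA$ and observes a binary reward whose log-odds are $\beta\ip{a}{\Theta}$. The parameter $\Theta\in\cO$ is unknown, and $\cA$ and $\cO$ are subsets of the unit ball of $\R^d$. The agent is judged by its regret, the reward it loses over $T$ rounds by not knowing $\Theta$.

Many guarantees for this problem contain a factor exponential in $\beta$, either in the leading term \citep{Filippi} or in a lower-order one \citep{Faury}. For Thompson Sampling (TS), several works try to avoid this factor by using the information ratio of \citet{RVR}. \citet{DVR} conjectured that this ratio is controlled by $d$ alone. \citet{DMV} identified two further relevant quantities, the alignment constant $\alpha$ and the fragility dimension $\eta$. They stated the bound $100\max(d,\eta)\alpha^{-2}$ and constructed hard instances with $\eta$ exponential in $d$. \citet{Neu} obtained regret logarithmic in $\beta$ at the price of a factor $\sqrt{|\cA|}$.

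\citet{GROS} reported gaps in the upper bounds of \citet{DMV} and proposed to dispense with $\eta$. Their main theorem asserts that, for all $\beta$, $\cA$ and $\cO$,
\begin{equation}\label{eq:claim}
\Reg\le \frac{3}{\sqrt2}\cdot\frac{d}{\alpha}\sqrt{T\ell_T},
\qquad\text{where}\quad \ell_T:=\log\Big(3+\frac{6\beta T}{d}\Big).
\end{equation}
Their argument builds a surrogate for the logistic function, transforms both functions several times, and studies a ratio of expected variances as $\beta\to\infty$. The journal version \citep{GOS}, of which we could consult only the abstract, announces an information ratio of at most $16d\alpha^{-2}$. Table~\ref{tab} collects these statements.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reference & Information ratio bound & Note\\
\midrule
\citet{DMV} & $100\max(d,\eta)\alpha^{-2}$ & gap reported for $\beta>2$\\
\citet{GROS} & $\frac92d\alpha^{-2}$ & false for $0<\alpha<1$\\
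\citet{GOS} & $16d\alpha^{-2}$ & false without further hypotheses\\
This paper & $4d$ & $\alpha=1$\\
This paper & $64(d+\eta+1)$ & all $\alpha\ge0$\\
\bottomrule
\end{tabular}
\caption{Slope-free bounds stated for the TS information ratio.}\label{tab}
\end{table}

Our aim was a simpler proof of \eqref{eq:claim}. No proof exists in the stated generality, and we establish the following instead.
\begin{itemize}
\item For $\alpha=1$, we prove \eqref{eq:claim} with $2$ in place of $3/\sqrt2$. Symmetry reduces the problem to an inequality for one real random variable, so no surrogate, limit in $\beta$, or graph-theoretic argument is needed.
\item For every fixed $\alpha\in(0,1)$, we show that no algorithm satisfies \eqref{eq:claim} in high dimension, even with a larger constant. The example is a quantitative form of the lower bound of \citet{DMV}.
\item For all $\alpha\ge0$, we prove the bound $8\sqrt{d(d+\eta+1)T\ell_T}$. It gives \eqref{eq:claim} up to a constant factor whenever $\eta=O(d\alpha^{-2})$.
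\end{itemize}

Sections~\ref{sec:setup} and~\ref{sec:ts} set up the model and the information ratio. Section~\ref{sec:main} states the results, Section~\ref{sec:analysis} bounds the ratio for $\alpha=1$, and Section~\ref{sec:conclusion} concludes. General spaces are treated in Appendix~\ref{app:general} and the counterexample in Appendix~\ref{app:false}.

\section{Problem Setup}\label{sec:setup}

Let $\cA$ and $\cO$ be subsets of the Euclidean unit ball of $\R^d$, with $\cA$ compact, and let $\beta>0$. The parameter $\Theta$ is drawn from an arbitrary known prior on $\cO$. In round $t$, the agent uses the history $H^t=(A_1,R_1,\dots,A_{t-1},R_{t-1})$ to choose $A_t\in\cA$. It then receives $R_t\in\{0,1\}$, where
\[
\bP(R_t=1\mid H^t,A_t,\Theta)=\phi_\beta(\ip{A_t}{\Theta}),
\qquad \phi_\beta(x):=\frac{e^{\beta x}}{1+e^{\beta x}}.
\]
Fix a measurable map $\pi_\star$ such that $\pi_\star(\theta)$ maximizes $\ip{a}{\theta}$ over $a\in\cA$. It need not be one-to-one. With $A^\star=\pi_\star(\Theta)$, the Bayesian regret is
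\[
\Reg:=\sum_{t=1}^T\E\big[\phi_\beta(\ip{A^\star}{\Theta})-\phi_\beta(\ip{A_t}{\Theta})\big].
\]

The \emph{minimax alignment constant} is $\alpha:=\inf_{\theta\in\cO}\ip{\pi_\star(\theta)}{\theta}$, which we assume nonnegative. By Cauchy--Schwarz, $\alpha=1$ holds exactly when $\cO$ lies on the unit sphere and $\cO\subseteq\cA$. In that case $\pi_\star(\theta)=\theta$.

The \emph{fragility dimension} $\eta$ of \citet{DMV} is the supremum of the lengths of lists $\theta_1,\dots,\theta_M\in\cO$ with $\ip{\pi_\star(\theta_i)}{\theta_j}<0$ for all $i\ne j$. Since $\alpha\ge0$, such a list has no repetitions.

We write $\V$ for variance, $\E_t$ for expectation given $H^t$, and $\kl(q,p)$ for the relative entropy between Bernoulli laws with means $q$ and $p$. Logarithms are natural, so Pinsker's inequality reads $\kl(q,p)\ge2(q-p)^2$.

\section{Thompson Sampling and the Information Ratio}\label{sec:ts}

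In round $t$, TS draws $\hat\Theta_t$ from the posterior and plays $A_t=\pi_\star(\hat\Theta_t)$. Given $H^t$, the vectors $\Theta$ and $\hat\Theta_t$ are therefore independent and identically distributed (i.i.d.).

Conditionally on $H^t$, let $\Delta_t\ge 0$ be the expected regret of round $t$, and let $I_t$ be the mutual information between $\Theta$ and $(A_t,R_t)$. With $\bar p_t(a):=\E_t[\phi_\beta(\ip{a}{\Theta})]$, the i.i.d.\ property gives
\begin{equation}\label{eq:DI}
\Delta_t=\E_t\big[\phi_\beta(\ip{A_t}{\hat\Theta_t})-\bar p_t(A_t)\big],
\qquad
I_t=\E_t\big[\kl\big(\phi_\beta(\ip{A_t}{\Theta}),\bar p_t(A_t)\big)\big].
\end{equation}
The \emph{information ratio} is $\Gamma_t:=\Delta_t^2/I_t$, with $0/0=0$. \citet{GROS} measure information about $A^\star$ after making $\pi_\star$ one-to-one, which yields the same quantity.

\section{Main Results}\label{sec:main}

We first pass from the information ratio to the regret. This step is known \citep{RVR,Neu,GROS}. We include a proof, using a mixture over a net in the manner of \citet{YB}.

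\begin{theorem}\label{thm:transfer}
If $\Gamma_t\le\Gamma$ almost surely for all $t\le T$, then TS satisfies $\Reg\le\sqrt{\Gamma dT\ell_T}$.
\end{theorem}

\begin{proof}
Cauchy--Schwarz and the chain rule for mutual information give
\[
\Reg=\sum_{t=1}^T\E[\Delta_t]\le\Big(\Gamma T\sum_{t=1}^T\E[I_t]\Big)^{1/2}
=\sqrt{\Gamma T\,I(\Theta;H^{T+1})}.
\]
Let $P_\theta$ be the law of $H^{T+1}$ when the parameter is $\theta$. The agent's rule does not depend on $\theta$, so $dP_\theta/dP_{\theta'}$ is a product of $T$ ratios of reward probabilities. Both $\log\phi_\beta$ and $\log(1-\phi_\beta)$ are $\beta$-Lipschitz, so this product is at most $e^{\beta T\|\theta-\theta'\|}$.

By the usual volume bound, $\cO$ has an $\varepsilon$-net of at most $(1+2/\varepsilon)^d$ points. Let $Q$ be the average of $P_{\theta'}$ over the net. Then $dP_\theta/dQ\le(1+2/\varepsilon)^de^{\beta T\varepsilon}$ for every $\theta\in\cO$, and hence
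\[
I(\Theta;H^{T+1})\le\E\big[D_{\mathrm{KL}}(P_\Theta\|Q)\big]\le d\log(1+2/\varepsilon)+\beta T\varepsilon .
\]
For $\varepsilon=d/(\beta T)$, the right side is at most $d\ell_T$ because $e<3$.
\end{proof}

The substance lies in the next proposition. Part (a) is proved in Section~\ref{sec:analysis} and part (b), independently, in Appendix~\ref{app:general}.

\begin{proposition}\label{prop:ratio}
For every $\beta>0$, every prior and every round $t$:
\begin{itemize}
\item[(a)] if $\alpha=1$, then $\Gamma_t\le4d$;
\item[(b)] if $\alpha\ge0$ and $\eta<\infty$, then $\Gamma_t\le64(d+\eta+1)$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:main}
For every $\beta>0$, every prior and every horizon $T$, TS satisfies:
\begin{itemize}
\item[(a)] if $\alpha=1$, then $\Reg\le2d\sqrt{T\ell_T}$, and in particular \eqref{eq:claim} holds;
\item[(b)] if $\alpha\ge0$ and $\eta<\infty$, then $\Reg\le8\sqrt{d(d+\eta+1)T\ell_T}$.
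\end{itemize}
\end{theorem}

\begin{proof}
Insert Proposition~\ref{prop:ratio} into Theorem~\ref{thm:transfer}.
\end{proof}

For rich action sets, such as the whole ball or sphere, both $\alpha$ and $\eta$ disappear.

\begin{corollary}
If $\theta/\|\theta\|\in\cA$ for every nonzero $\theta\in\cO$, then TS satisfies $\Reg\le16d\sqrt{T\ell_T}$.
\end{corollary}

\begin{proof}
Here $\pi_\star(\theta)=\theta/\|\theta\|$ for $\theta\ne0$, so any list in the definition of $\eta$ has pairwise negative inner products. It is classical that $\R^d$ contains at most $d+1$ such vectors. Thus $d+\eta+1\le4d$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

For general action sets, $\eta$ cannot be dropped. Appendix~\ref{app:false} proves the following.

\begin{theorem}\label{thm:false}
Fix $\alpha\in(0,1)$ and put $s=(1-\alpha)/2$. Let $d$ be large enough that
\[
T:=\Big\lfloor\tfrac18e^{(d-1)s^2/4}\Big\rfloor\ge1 .
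\]
There is a logistic bandit in $\R^d$ with alignment constant $\alpha$, slope $\beta=d$ and fragility dimension $\eta=8T$ on which every algorithm has $\Reg\ge T/4$. On this instance, TS has $\Gamma_1\ge\eta/(32\log(e\eta/2))$.
\end{theorem}

Fix $\alpha$ and let $d\to\infty$. Since $T$ is exponential in $d$, the right side of \eqref{eq:claim} is $O(d^{3/2}\sqrt T)=o(T)$, so \eqref{eq:claim} fails. Likewise $\Gamma_1$ is exponential in $d$, which excludes every bound of the form $Cd\alpha^{-2}$.

\section{Analysis}\label{sec:analysis}

We prove Proposition~\ref{prop:ratio}(a). Fix the history and drop the index $t$. Since $\alpha=1$, the action is $\hat\Theta$ itself, and $\hat\Theta,\Theta$ are i.i.d.\ unit vectors. Set
\[
Z:=\ip{\hat\Theta}{\Theta},\qquad c:=\phi_\beta(1)-\tfrac12,\qquad
f(z):=\frac{\phi_\beta(z)-\frac12}{c}=\frac{\tanh(\beta z/2)}{\tanh(\beta/2)},\qquad m:=\E[f(Z)].
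\]
Then $\Delta=c(1-m)$. The function $f$ is an odd increasing bijection of $[-1,1]$ that is concave on $[0,1]$, and we use nothing else about it. These properties imply $f(z)\ge z$ on $[0,1]$ and $f(z)\le z$ on $[-1,0]$. We compare both $I$ and $\Delta^2$ with $\V[f(Z)]$.

\subsection{Lower bounding the mutual information}

Pinsker's inequality produces a variance conditioned on the action. Since $Z$ is symmetric in $\hat\Theta$ and $\Theta$, removing the conditioning costs only a factor of two. This is the two-variable case of the inequality of \citet{ES}, and we include the argument.

\begin{lemma}\label{lem:info}
$I\ge c^2\,\V[f(Z)]$.
\end{lemma}

\begin{proof}
Let $g(\theta):=\E[f(\ip{\theta}{\Theta})]$ and $v:=\E[(f(Z)-g(\hat\Theta))^2]$. By \eqref{eq:DI} and Pinsker's inequality, $I\ge2c^2v$. By symmetry,
\[
\E[f(Z)-g(\hat\Theta)\mid\Theta]=g(\Theta)-m,
\]
so Jensen's inequality gives $\V[g(\Theta)]\le v$. The law of total variance now yields $\V[f(Z)]=v+\V[g(\hat\Theta)]\le2v$.
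\end{proof}

\subsection{Upper bounding the squared expected regret}

As for linear bandits \citep{RVR}, the dimension enters through the inequality $(\tr M)^2\le d\tr(M^2)$ for symmetric $d\times d$ matrices. Let $b=\E[\Theta]$, $\Sigma=\E[\Theta\Theta^\top]$ and $C=\Sigma-bb^\top\succeq0$. Since $\tr\Sigma=1$ and $\tr C=1-\|b\|^2$, independence gives
\begin{equation}\label{eq:moments}
\E[Z]=\|b\|^2\ge0,\qquad
\E[Z^2]=\tr(\Sigma^2)\ge\frac1d,\qquad
\V[Z]=\tr(C^2)+2b^\top Cb\ge\frac{(1-\E[Z])^2}{d}.
\end{equation}

\begin{lemma}\label{lem:regret}
$(1-m)^2\le4d\,\V[f(Z)]$.
\end{lemma}

\begin{proof}
Suppose first that $m\le0$. Since $zf(z)\ge z^2$ and $\E[Z]\ge0$,
\[
\E[Z(f(Z)-m)]\ge\E[Z^2].
\]
Cauchy--Schwarz then gives $\V[f(Z)]\ge\E[Z^2]\ge1/d$. This suffices because $(1-m)^2\le4$.

The case $m=1$ is trivial, so let $0<m<1$. Write $m=f(\tau)$ with $0<\tau\le m$, and put $w=(1-m)/(1-\tau)\le1$. For $z\ne\tau$, the chord of $f$ between $\tau$ and $z$ has slope at least $w$. For $z\in[0,1]$ this follows from concavity, and for $z\in[-1,0)$ it follows from $f(\tau)-f(z)\ge\tau-z$. Hence $|f(Z)-m|\ge w|Z-\tau|$. By \eqref{eq:moments} and Cauchy--Schwarz,
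\[
\V[f(Z)]\ge w^2\,\E[(Z-\tau)^2]
\ge w^2\Big(\frac{(1-\E[Z])^2}{d}+(\E[Z]-\tau)^2\Big)
\ge\frac{w^2(1-\tau)^2}{d+1}=\frac{(1-m)^2}{d+1}.
\]
Finally, $d+1\le4d$.
\end{proof}

The two lemmas give $\Delta^2=c^2(1-m)^2\le4dc^2\,\V[f(Z)]\le4dI$. This proves Proposition~\ref{prop:ratio}(a). \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

Among $\alpha\in(0,1]$, the bound \eqref{eq:claim} holds for all instances exactly when $\alpha=1$, and there it follows from symmetry and two moments of an inner product. In general, the information ratio is $O(d+\eta)$ regardless of $\alpha\ge0$ and $\beta$.

We leave two questions open. The first is whether, for $\alpha=1$, the bound $4d$ can be lowered to the value $d/2$ proposed by \citet{DVR}. The second is whether the factor $\log\eta$ between Proposition~\ref{prop:ratio}(b) and Theorem~\ref{thm:false} can be removed.

\appendix

\section{Extension to general spaces}\label{app:general}

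For general spaces the symmetry behind Lemma~\ref{lem:info} is lost. We use instead the exchangeability of several posterior samples. Averaging over such samples appears in the work of \citet{BLS} on convex bandits, and \citet{Li} combines it with rank bounds. Our count of isolated samples plays the role of the Tur\'an-type argument of \citet{DMV}.

The first lemma is a standard self-concordance estimate \citep[cf.][]{Bach,Faury}. Write $\logit p=\log\frac{p}{1-p}$.

\begin{lemma}\label{lem:scalar}
For $p,q\in(0,1)$, let $z=\logit q-\logit p$ and $y=\min(|z|,1)$. Then
\[
q-p\le(1-p)y\qquad\text{and}\qquad\kl(q,p)\ge\tfrac14p(1-p)y^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from the identity $q-p=(1-p)q(1-e^{-z})$. For the second, define $q_s$ by $\logit q_s=\logit p+sz$ for $s\in[0,1]$. Then
\[
\frac{d}{ds}\kl(q_s,p)=sz^2q_s(1-q_s),\qquad
\frac{d}{ds}\log\big(q_s(1-q_s)\big)=z(1-2q_s)\ge-|z| .
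\]
Integrating gives
\[
\frac{\kl(q,p)}{p(1-p)}\ge\int_0^1sz^2e^{-s|z|}\,ds\ge\int_0^yue^{-u}\,du
\ge y^2\int_0^1se^{-s}\,ds=\Big(1-\frac2e\Big)y^2\ge\frac{y^2}{4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:projection}
Let $P$ be the orthogonal projection onto a subspace $W\subseteq\R^{n+1}$, with coordinates indexed by $0,\dots,n$. For $z\in W$, put $y_j=\min(|z_j|,1)$. Then
\[
y_0\le P_{00}+\sum_{j=1}^ny_j^2 .
\]
\end{lemma}

\begin{proof}
Write $h=P_{00}=\|Pe_0\|^2\in[0,1]$ and $S=\sum_{j\ge1}y_j^2$. We may assume $S<1$ and $y_0>h$, since otherwise the claim is immediate. Then $y_j=|z_j|$ for $j\ge1$. Applying Cauchy--Schwarz to $z_0=\ip{Pe_0}{z}$ gives $z_0^2\le h(z_0^2+S)$. Thus $(1-h)y_0^2\le(1-h)z_0^2\le hS$, and so $y_0^2\le hy_0^2+hS\le y_0(h+S)$. Divide by $y_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}(b)]
Fix the history, drop the index $t$, and put $K=d+\eta+1$. For $n\ge1$, draw $\Theta_0,\dots,\Theta_n$ independently from the posterior, and let $a_i=\pi_\star(\Theta_i)$. Let $P$ be the orthogonal projection onto
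\[
W=\big\{(\ip{u}{\Theta_j}+r)_{j=0}^n:\ u\in\R^d,\ r\in\R\big\},
\]
so that $\tr P\le d+1$. Call an index $i$ \emph{isolated} if $\ip{a_i}{\Theta_j}<0$ for all $j\ne i$. By the definition of $\eta$, at most $\eta$ indices are isolated. Exchangeability therefore gives
\begin{equation}\label{eq:exch}
\E[P_{00}]+\bP(0\text{ is isolated})\le\frac{K}{n+1}.
\end{equation}

Set $p=\bar p(a_0)$, $p_j=\phi_\beta(\ip{a_0}{\Theta_j})$ and $D=\sum_{j=1}^n\kl(p_j,p)$. By \eqref{eq:DI}, $\E[p_0-p]=\Delta$ and $\E[D]=nI$. We claim that every sample satisfies
\begin{equation}\label{eq:pointwise}
p_0-p\le P_{00}+\mathbf 1\{0\text{ is isolated}\}+16D .
\end{equation}
If $p<1/4$, then either $0$ is isolated, or $p_j\ge1/2$ for some $j\ge1$ and Pinsker's inequality gives $D\ge1/8$. Either way, the right side of \eqref{eq:pointwise} is at least $1$.

If $p\ge1/4$, consider the vector with coordinates $z_j=\logit p_j-\logit p=\beta\ip{a_0}{\Theta_j}-\logit p$. It lies in $W$, so Lemmas~\ref{lem:scalar} and~\ref{lem:projection} give
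\[
p_0-p\le(1-p)y_0\le P_{00}+(1-p)\sum_{j=1}^ny_j^2\le P_{00}+\frac{4D}{p}\le P_{00}+16D .
\]
This proves \eqref{eq:pointwise}.

Taking expectations and using \eqref{eq:exch}, we obtain $\Delta\le K/(n+1)+16nI$ for every $n\ge1$. If $\Delta>0$, choose $n=\lfloor2K/\Delta\rfloor$. Then $\Delta\le\Delta/2+32KI/\Delta$, that is, $\Delta^2\le64KI$.
\end{proof}

\section{Regarding the claimed bound for $\alpha<1$}\label{app:false}

\citet{DMV} obtain their lower bound by hiding one good action among exponentially many bad ones and taking $\beta$ sufficiently large. \citet{GROS} regard this as consistent with \eqref{eq:claim} because their bound grows with $\log\beta$. We follow the idea of \citet{DMV}. Our addition is to keep the inner products of the bad actions below a fixed negative number, so that $\beta=d$ is already large enough.

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Put $N=8T\le e^{(d-1)s^2/4}$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. For $i\ne j$, Hoeffding's inequality gives
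\[
\bP(\ip{u_i}{u_j}>s)\le e^{-(d-1)s^2/2}\le N^{-2}.
\]
By a union bound, we can fix these vectors so that $\ip{u_i}{u_j}\le s$ for all $i\ne j$. Let $\cA$ and $\cO$ consist, respectively, of the unit vectors
\[
a_i=\big(\sqrt{1-s}\,u_i,\ \sqrt s\big),\qquad
\theta_i=\big(\sqrt{1-s}\,u_i,\ -\sqrt s\big),\qquad i=1,\dots,N.
\]
Then $\ip{a_i}{\theta_i}=1-2s=\alpha$, and $\ip{a_i}{\theta_j}\le(1-s)s-s=-s^2$ for $i\ne j$. Hence $\pi_\star(\theta_i)=a_i$, the alignment constant is $\alpha$, and $\eta=N$. With $\beta=d$, the optimal action has mean reward at least $1/2$, and every other action has mean reward at most $e^{-ds^2}\le1/N$.

Let $\Theta=\theta_J$ with $J$ uniform. Generate the rewards as $R_t=\mathbf 1\{U_t\le\phi_\beta(\ip{A_t}{\Theta})\}$, with $U_1,\dots,U_T$ independent and uniform on $[0,1]$. Given any algorithm, let $i_1,\dots,i_T$ be the indices it would play, with the same internal randomness, if every reward were zero. These indices are independent of $J$, so the event
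\[
\big\{J\in\{i_1,\dots,i_T\}\big\}\cup\Big\{\min_{t\le T}U_t\le1/N\Big\}
\]
has probability at most $2T/N=1/4$. Outside this event, induction on $t$ shows that $A_t=a_{i_t}$ and $R_t=0$ for all $t\le T$. The algorithm thus earns at most $T/4$ in expectation, while the optimal action earns at least $T/2$. This proves the regret bound.

Finally, $\bP(R_1=1)\le2/N\le1/4$, so $\Delta_1\ge1/4$. Since $A_1$ is independent of $\Theta$, the information $I_1$ is at most the entropy of $R_1$, which is at most $(2/N)\log(eN/2)$. Therefore $\Gamma_1\ge N/(32\log(eN/2))$.
\end{proof}

\paragraph{A step that fails in the earlier argument.}
To bound their limiting ratio of variances, \citet[Appendices B and C]{GROS} replace a random factor by its supremum in both terms of a difference of moments. This amounts to using $\V[X\mathbf 1_E]\le(\sup X^2)\,\V[\mathbf 1_E]$, which is false when $E$ is certain and $X$ is not constant. Their treatment of $\alpha=1$ uses the same step. Section~\ref{sec:analysis} shows that their conclusion in that case is nevertheless correct.

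\end{document}
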